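# Every Finite Adaptive Experiment Can Be Run Privately with a Bounded Number of Extra Patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy is known to be almost free for several purpose-built adaptive designs. We prove this for every design at once. The setting is any experiment with finitely many features, treatments and outcomes, and any number of treatment stages per patient. Given an arbitrary design as a black box, we build a pure $\varepsilon$-differentially private design that protects each patient's whole record and publishes a transcript within total variation $\eta$ of the original. It needs a fixed number of extra patients, even if the experiment never ends, and all other patients receive the policies that the black box selects. A second construction reaches $\eta=n^{-2}$ with $O(\log^4 n)$ extra patients and regret. It carries every attainable pair of regret and estimation error, and every confidence procedure, into the private setting. For strong privacy and a fixed number of stages, its overhead is optimal near each instance up to logarithms: it is the number of patients needed to see every possible transition $1/\varepsilon^2$ times.

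## 1 Introduction

### 1.1 Background

An adaptive trial treats each patient according to what happened to earlier ones, so its assignments can disclose their features and outcomes. Li, Shi and Simchi-Levi (2024) asked whether preventing this must worsen the trade-off between regret and the error in estimating conditional average treatment effects (CATE). They gave a design and a private variant with the same rates, and proved asymptotic normality separately for each.

Most work on private experiments follows this pattern: choose an algorithm that tolerates noise, then redo its analysis. This does not help an experimenter who already has a design, such as a group-sequential trial, Thompson sampling, or a learning rule for multi-stage treatment. Matching rates also say nothing about exact constants, stopping times or finite-sample coverage.

***Question 1:*** *Can an arbitrary design be run privately so that everything it produces keeps its distribution?*

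***Question 2:*** *How many extra patients does this take, and must that number grow with the length of the experiment?*

### 1.2 Problem Formulation

Each patient passes through $H\ge1$ treatment stages; write $G=H+1$. There are $K$ arms and disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$. A patient's *record* is $z=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. The state $s_1$ is the feature, and later states encode outcomes.

A *cell* of level $h\ge1$ is a pair $(s,a)$ with $s\in\mathcal S_h$ and $h\le H$. There is also a root cell of level $0$, which generates the feature. A cell $c$ of level $h$ has a known set of successors $\mathcal Y_c\subseteq\mathcal S_{h+1}$ and an unknown positive law $P_c$ on that set. Every state is a successor of some cell. Each visit to $c$ draws a fresh successor from $P_c$. A pair $(c,y)$ with $y\in\mathcal Y_c$ is a *transition*, and $\nu=(P_c)_c$ is an *instance*.

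This is an episodic Markov decision process. The contextual bandit experiment is the case $H=1$.

A *policy* is a randomized rule for treating one patient. A *design* $\pi$ chooses the policy $\pi_i$ of patient $i$ from its own coins and the earlier records. Its *transcript* is $(\pi_i,z_i)_{i\ge1}$. Transitions carry known nonnegative rewards that sum to at most one along any record. The regret $\mathcal R_\nu(n,\pi)$ is $n$ times the optimal policy value minus the expected total reward.

Let $q_\rho(s)$, $q_\rho(c)$ and $q_\rho(c,y)$ be the probabilities that a patient treated with $\rho$ passes through a given state, cell or transition.

**Assumption 1 (Coverage).** A Markov policy $\rho$ and a number $C$ are known such that $q_\rho(c,y)\ge1/C$ for every transition. The set of such instances is $\mathcal E(\rho,C)$.

With $\rho$ equal to uniform randomization, every instance satisfies this for some $C$. The assumption implies that $P_c(y)\ge1/C$ and that each level has at most $C$ transitions.

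**Definition 1.** An *$\varepsilon$-private design* posts a message before the first patient and after each patient. Each patient's policy is a function of the earlier messages. For any two fixed record sequences that differ in one record, the probabilities of any event about the message sequence differ by a factor of at most $e^\varepsilon$.

**Definition 2.** A private design *reproduces* $\pi$ with *overhead* $L$ and *error* $\eta$ on a set of instances if its messages contain a *virtual transcript* with two properties:

- Its $i$-th entry has been posted by the time $i+L$ real patients have been treated.
- On every instance in the set, its law is within total variation $\eta$ of the transcript of $\pi$.

Throughout, $\varepsilon,\eta\in(0,1]$.

**Remark 1.** Definition 1 implies joint differential privacy, by the billboard argument of Hsu et al. (2014). Fix the messages and all records except that of patient $t$. Their joint density depends on patient $t$ only through an average, over that patient's possible records, of numbers within a factor $e^\varepsilon$ of one another.

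Joint privacy in turn implies the anticipating privacy used by Li et al. (2024), which constrains only later assignments. That notion is strictly weaker. Suppose two arms alternate within each feature, from independent random starts. The law of the assignments after time $t$ does not depend on patient $t$. Yet if patients $t-1$ and $t+1$ have feature $x$, they receive the same arm exactly when patient $t$ has feature $x$.

**Technical Difficulties and Our Contribution**

**1. A cost that does not grow with the horizon.** An arbitrary design may react to any detail of its data, so it must be given data with the right joint law. Continual release ordinarily incurs errors that grow with time. Theorem 1 nevertheless reproduces an infinite transcript at a finite cost.

**2. Private states that the experimenter cannot choose.** The black box may ask for data from a state that no real patient is in. A patient's unpublished outcome also determines where that patient goes next, so it affects the experiment before it is used. We prove that unused outcomes still remain independent, level by level (Lemma 2). We also give an allocation rule that keeps every cell supplied, with errors that add across stages instead of multiplying. This yields Theorem 2, and Theorem 3 adapts it to arbitrary arrivals.

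**3. The price at each instance.** Theorem 4 shows that the best coverage constant divided by $\varepsilon^2$ is a lower bound on the overhead.

### 1.3 Literature Review

**Adaptive Experiment Design.** Simchi-Levi and Wang (2023) characterized the trade-off between regret and estimation error. Li et al. (2024) added features and privacy, and Li et al. (2025) treated Lipschitz outcome models. Zhou et al. (2026) privatized adaptive Neyman allocation. The upper bounds in these papers concern particular designs.

**Differentially Private Bandit and Reinforcement Learning.** Private regret bounds are known for specific algorithms for bandits (Shariff and Sheffet 2018, Sajed and Sheffet 2019, Azize and Basu 2022, Luu 2026) and for episodic problems (Vietri et al. 2020, Qiao and Wang 2023). Several have an additive privacy term of order $1/\varepsilon$, which Theorem 4 shows is unattainable for the overhead of reproduction. The black-box conversions of Agarwal and Singh (2017) and Asi et al. (2025) concern adversarial bandits without private states, and their regret bounds are multiplied by a power of $1/\varepsilon$.

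**Differentially Private Sampling.** Raskhodnikova et al. (2021), Cheu and Nayak (2024) and Zare Moayedi et al. (2026) study private generation of samples from a distribution. In that work the data have already been collected, and the output does not affect what is observed next.

**Borrowed Tools.** Feeding a black box from queues is due to Joulani et al. (2013) for delayed feedback and to Mandel et al. (2016) for offline evaluation. The binary tree comes from Dwork et al. (2010) and Chan et al. (2011). Li, Qardaji and Su (2012) observed that subsampling hides large counts. Mixing with a uniform output to obtain pure privacy is folklore. Filling a small shortage with imputed data is sample amplification (Axelrod et al. 2020).

## 2 A Warm-up: Releasing One Batch Without Distortion

A random subset of an i.i.d. sample is again i.i.d., and the omitted entries conceal any single entry. The following routine makes this private on all inputs.

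**Release$(w;\lambda,m,D,\gamma)$.** The input is an integer vector $w=(w_y)$, normally a histogram of successors. The parameters are $\lambda\in(0,1/2]$, $\gamma\in(0,1)$ and positive integers $m\le D$.

1. Clip each $w_y$ to $[m,D]$, obtaining $\bar w_y$.
2. Independently for each $y$, draw $r_y$ uniformly from $\{0,\dots,D\}$ with probability $\gamma$, and from $\mathrm{Bin}(\bar w_y,1-\lambda)$ otherwise.
3. Post a uniformly shuffled list with $r_y$ copies of each $y$. The *remainder* $w-r$ stays secret.

**Lemma 1.** *Suppose $\varepsilon_0\le1$ and*
$$\lambda m\ge 12\,\varepsilon_0^{-2}\log\frac{D(D+1)}{\gamma\varepsilon_0}.$$
*Then changing one entry of $w$ by one changes the probability of each list by a factor of at most $e^{\varepsilon_0}$.*

In our designs each cell has a public queue that is filled by such lists. The black box treats *virtual patients*, who obtain their successors from the queues. A read from an empty queue returns an arbitrary fixed successor.

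## 3 Privacy Is Free for Every Design

### 3.1 An Unbounded Horizon

**Theorem 1.** *Every design $\pi$, with a finite or infinite horizon, is reproduced on $\mathcal E(\rho,C)$ by an $\varepsilon$-private design with error $\eta$ and overhead*
$$L=\tilde O\big(H^3C^3\eta^{-2}(\varepsilon^{-2}+\eta^{-2})\big).$$
*The hidden logarithms involve only $H$, $C$, $1/\varepsilon$ and $1/\eta$. Real patient $L+i$ is treated with the $i$-th policy of the virtual transcript.*

Thus the two experiments can be coupled so that, with probability at least $1-\eta$, they use the same policies forever, stop at the same point of the transcript, and report the same conclusions.

For an integer $b$ chosen in the proof, put
$$b_j=b+j,\qquad d_j=\big\lceil 5000\big(\sqrt{b_j}+CG^2\varepsilon^{-2}\big)\log b_j\big\rceil,\qquad L=\lceil 2Cb\rceil .$$

**Algorithm 1 (Replay).**

**Step 1.** Treat $L$ patients with $\rho$. This run-in is block $0$ of every cell.

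**Step 2.** In round $i=1,2,\dots$, obtain $\pi_i$ from the black box and simulate a virtual patient under it. Then treat real patient $L+i$ with $\pi_i$. Block $j\ge1$ of cell $c$ starts after block $j-1$. It ends with the round in which it accumulates $b_j$ *virtual* visits to $c$.

**Step 3.** When block $j\ge0$ of $c$ ends, apply Release to the successor histogram of its *real* visits to $c$, with parameters $(d_j/b_j,\lfloor b_j/(4C)\rfloor,b_j^4,b_j^{-3})$. The list replaces the queue of $c$.

**Step 4.** In block $j+1$, the first $b_j-4d_j$ virtual visits read from the queue. The other $4d_j+1$ are *imputed*: successor $y$ is drawn with probability proportional to one plus its earlier virtual count at $c$.

Virtual visits give each cell a public clock, so the true number of real visits is never needed. Infinitely many values may be imputed, but their total information cost is finite.

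Theorem 1 does not bound expected regret, because it says nothing about an event of probability $\eta$. It is therefore consistent with the known $\Omega(\varepsilon^{-1}\log n)$ lower bound for private bandits. Controlling expectations requires a much smaller $\eta$.

### 3.2 Polylogarithmic Overhead at High Accuracy

**Theorem 2.** *Every design $\pi$ for $n$ patients is reproduced on $\mathcal E(\rho,C)$ by an $\varepsilon$-private design $\pi'$ with error $\eta$ and overhead*
$$L=O\Big(H^2C\,(\varepsilon^{-2}+C^2)\log^4\frac{2nHC}{\varepsilon\eta}\Big).$$
*On every instance in $\mathcal E(\rho,C)$,*
$$\mathcal R_\nu(n+L,\pi')\le\mathcal R_\nu(n,\pi)+L+\eta n .$$

Under Replay, real and virtual visit counts drift apart on the scale $\sqrt n$. The next algorithm removes this drift by giving each real patient the arm that is most owed. It also recycles remainders, so it imputes nothing.

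Let $N$ be an upper bound on the number of real patients, and define
$$\ell=\Big\lceil\log_2\frac{2NGC}{\varepsilon\eta}\Big\rceil,\quad \varepsilon_0=\frac{\varepsilon}{4G\ell},\quad \gamma=e^{-3\ell},\quad m=\Big\lceil\frac{24}{\varepsilon_0^2}\log\frac{N(N+1)}{\gamma\varepsilon_0}\Big\rceil .$$
All releases use the parameters $(1/2,m,N,\gamma)$. All Laplace noises are independent with scale $4G\ell/\varepsilon$.

**Algorithm 2 (Ledger).**

**Step 1.** Treat $L$ patients with $\rho$. For each cell, post its visit count $T_c$ plus Laplace noise, and call the result $\hat T_c$. Release its successor histogram into its queue and discard the remainder. Set $B_c=\hat T_c/(100\ell)$.

**Step 2.** Let $N_c$ count the real visits to $c$ after the run-in, and let $\tilde N_c$ count the virtual visits. For each completed dyadic interval of rounds, post its number of real visits to $c$ plus Laplace noise. Summing at most $\ell$ posted values gives a running estimate $\hat N_c$.

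**Step 3.** In each round, simulate one virtual patient under the black box, then treat one real patient. In state $s$, the real patient receives an arm minimizing
$$\big(\hat N_{s,a}-\tilde N_{s,a}\big)\big/\rho(a\mid s),$$
with counts taken at the end of the previous round.

**Step 4.** At the end of each round, close the current block of $c$, say the $k$-th, if $\hat N_c\ge kB_c$. Release the successor histogram of its real visits and store the remainder at height $0$. Whenever two remainders of $c$ are stored at the same height, remove them, release their sum, and store the new remainder one height higher. Append every list to the queue of $c$.

With high probability, every virtual transition is a distinct real transition. The published experiment is then a rearrangement of part of the real one.

### 3.3 Arbitrary Arrivals

Li et al. (2024) allow nonstationary arrivals. A deterministic feature sequence cannot be published exactly under privacy. For one stage, a small change in its timing is enough.

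**Theorem 3.** *Let $H=1$, let $P_c(y)\ge\kappa$ for all transitions of level $1$, and let the features of $N$ patients form an arbitrary fixed sequence. For every design $\pi$ there is an $\varepsilon$-private design with a virtual transcript such that:*

1. *The law of the virtual feature sequence depends only on the real feature sequence.*
2. *The virtual transcript is within total variation $\eta$ of a non-private run of $\pi$ on that random sequence.*
3. *With probability at least $1-\eta$, at all times, every cell has at least as many real as virtual visits, and the total excess for each feature is $\tilde O\big(K/(\kappa\varepsilon^2)+K^2/\varepsilon\big)$.*

**Remark 2.** For $H=1$, an arbitrary reward $r\in[0,1]$ can be replaced by a Bernoulli variable of mean $(1+2r)/4$. This halves all treatment effects and gives $\kappa=1/4$.

## 4 Pareto Optimal Curve and the Price of Privacy

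Apply Theorem 2 with $\eta=n^{-2}$, and run the original analysis on the virtual transcript. This gives the following.

**Corollary 1.** *Fix $H$, $\rho$, $C$ and $\varepsilon$. Suppose a design for $n$ patients and a CATE estimator with values in $[-1,1]$ have regret $R_\nu$ and mean squared error $e_\nu$. Then an $\varepsilon$-private design with $n+O(\log^4n)$ patients has, for all $\nu\in\mathcal E(\rho,C)$ simultaneously,*
$$R'_\nu\le R_\nu+O(\log^4n),\qquad |e'_\nu-e_\nu|\le4n^{-2}.$$
*The coverage of every confidence set, and the size and power of every test, change by at most $n^{-2}$.*

So wherever $R_\nu\gg\log^4n$ and $e_\nu\gg n^{-2}$, the non-private Pareto curve is attained privately, including its leading constants. One need not know those constants to conclude this.

For the converse, define
$$C^*(\nu)=\min_\rho\max_{(c,y)}\frac1{q_\rho(c,y)},$$
where the minimum is over Markov policies. Let $\rho^*$ attain it.

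**Theorem 4.** *Let $\nu$ be any instance in which every cell has at least two successors, and write $C^*=C^*(\nu)$. Let $\varepsilon\le1/1600$ and $n\ge C^*/\varepsilon^2$. Suppose an $\varepsilon$-private design reproduces the design that treats $n$ patients with $\rho^*$, with error at most $1/10$ on $\mathcal E(\rho^*,2C^*)$. Then its overhead satisfies*
$$L\ge \frac{C^*}{3200\,\varepsilon^2}.$$

On the same set of instances, Theorem 2 gives $\tilde O(H^2C^*/\varepsilon^2)$ when $\varepsilon\le1/C^*$. For fixed $H$ and small $\varepsilon$, the price is therefore $\tilde\Theta(C^*/\varepsilon^2)$.

## 5 Concluding Remarks

In a finite experiment, the design and its analysis can be chosen without regard to privacy. Privacy can then be added at an additive cost in patients.

Several limits remain. We have not optimized the constants, and the bounds differ by logarithms, a factor $H^2$, and an additive term of order $H^2C^3$. Theorem 4 concerns designs with public policies, and hidden randomization of assignments (see Luu 2026) may do better. We also do not know whether the overhead can be both independent of the horizon and polylogarithmic in $1/\eta$.

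## 6 Appendix

### 6.1 Proof of Lemma 1

The two clipped values are either equal, or are $k-1$ and $k$ with $m<k\le D$. Let $p_k$ be the mass function of $\mathrm{Bin}(k,1-\lambda)$. Both masses vanish for $r>k$. For $0\le r\le k$,
$$\frac{p_{k-1}(r)}{p_k(r)}=\frac{k-r}{k\lambda}.$$
If $|k-r-k\lambda|\le\varepsilon_0k\lambda/2$, this ratio lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Mixing with the uniform law preserves that bound.

Otherwise, Chernoff's inequality gives
$$p_k(r)\le e^{-\varepsilon_0^2k\lambda/12}\le\frac{\gamma\varepsilon_0}{D(D+1)}.$$
The hypothesis implies $\lambda\ge1/D$, so $p_{k-1}(r)\le Dp_k(r)$. Both mixed probabilities therefore lie between $\gamma/(D+1)$ and $(1+\varepsilon_0)\gamma/(D+1)$. The shuffle uses only the drawn counts. ∎

### 6.2 The Ideal Process

Each algorithm has an *ideal process*, used only in the analysis. It differs from the algorithm in two ways.

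- A release acts on the real visits themselves. Each visit is withheld independently with probability $\lambda$, and the others are queued in uniformly random order.
- Every imputation, and every read from an empty queue, is replaced by a fresh draw from $P_c$.

Suppose all entries of the input histogram lie in $[m,D]$ and no uniform draw occurs. Then an actual and an ideal release give the same law for the list and the remainder histogram, so they can be coupled to agree. We attach to the ideal process the independent $\gamma$-coins that trigger uniform draws.

A real visit is *unread* if its successor has not been passed to a virtual patient. Discarded visits remain unread. At any moment, let $\mathcal G_h$ be generated by:

- the coins of $\pi$ and the virtual transcript so far, including the current partial record;
- the real records cut off after $(s_h,a_h)$, which are empty when $h=0$;
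- the noise and release coins already used at cells of level at most $h$.

In each algorithm, the real policy at stages up to $h$ is $\mathcal G_h$-measurable. So are the block boundaries, and the identities and order of the queued visits, at levels up to $h$.

**Lemma 2.** *At every step of the ideal process and for every $h$, the successors of the unread visits of level $h$ are conditionally independent given $\mathcal G_h$, each with the law of its cell. The virtual transcript has exactly the law of the transcript of $\pi$.*

*Proof.* Place the elementary steps on a fixed schedule, allowing idle steps. We induct on steps, for all $h$ together.

A new real patient enlarges $\mathcal G_h$ using fresh randomness and $\mathcal G_h$-measurable rules. The patient also adds one unread visit of level $h$ with a fresh successor. This preserves the claim. So do new noise, release coins, virtual arm choices and fresh draws from $P_c$.

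It remains to consider a read from the queue of a cell $c$ of level $g$. The identity of the visit being read is $\mathcal G_g$-measurable.

- If $g<h$, the value is already $\mathcal G_h$-measurable.
- If $g=h$, a measurably chosen member of a conditionally independent family is revealed. The other members keep their law.
- If $g>h$, the value has law $P_c$ given $\mathcal G_g$, by the induction hypothesis at level $g$. The field $\mathcal G_g$ contains $\mathcal G_h$ and all real successors of level $h$, and $c$ is $\mathcal G_h$-measurable. So, given $\mathcal G_h$, the value is independent of those successors.

This proves the first claim. It also shows that every virtual successor has law $P_c$ given the virtual past and the coins of $\pi$, which is the second claim. ∎

### 6.3 Proof of Theorem 1

Choose $b\ge8$ so that, for a small absolute constant $c_0$,
$$GC\big(\sqrt b+CG^2\varepsilon^{-2}\big)\frac{\log^2b}{b}\le c_0\eta^2. \tag{1}$$
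One can take $b=\tilde O(G^2C^2\eta^{-4}+G^3C^2\varepsilon^{-2}\eta^{-2})$, which gives the stated $L$. Condition (1) implies $b\ge\max(8C,2G/\varepsilon)$ and $d_j\le b_j/8$ for all $j$.

**Privacy.** Post the coins of $\pi$ in the first message. The release of block $j$ has $\lambda m\ge d_j/(8C)\ge625G^2\varepsilon^{-2}\log b_j$. With $\varepsilon_0=\varepsilon/(2G)$, the logarithm in Lemma 1 is at most $13\log b_j$, so the lemma applies.

Fix a finite message sequence. It determines all blocks. Its probability is a product of conditional probabilities, and only the releases depend on the records. Replacing one record makes at most $2G$ unit changes to their inputs. The product thus changes by a factor of at most $e^\varepsilon$. The bound extends to infinite sequences by the monotone class theorem.

**Supply of real visits.** Work in the ideal process. Fix a cell $c$ and a block $j\ge1$. Let $Z$ and $\tilde Z$ be the numbers of real and virtual visits to $c$ in the block. Let $A$ be the sum of $q_{\pi_i}(c)$ over its rounds.

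The policy $\pi_i$, and whether round $i$ lies in the block, are determined by the virtual past and the coins of $\pi$. By Lemma 2, $A$ is the compensator of $\tilde Z$ in the virtual filtration. It is also the compensator of $Z$ in the full filtration. For $\theta\in(0,1]$, the running versions of
$$\exp\{\theta\tilde Z-(\theta+\theta^2)A\}\quad\text{and}\quad\exp\{-\theta Z+(\theta-\theta^2)A\}$$
are therefore supermartingales in these respective filtrations.

A completed block has $\tilde Z=b_j$. Take $\theta=d_j/(2b_j)$ and apply Ville's inequality. The probability that the block is completed with $A<b_j-d_j$ is at most $e^{-d_j^2/(4b_j)}$. The same bound holds for completion with $A\ge b_j-d_j$ and $Z<b_j-2d_j$. Also $\mathbb EZ=\mathbb EA=\mathbb E\tilde Z\le b_j$. Hence, except with probability $O(b_j^{-3})$, a completed block satisfies
$$b_j-2d_j\le Z\le b_j^4. \tag{2}$$
For $j=0$ the same holds, because $Z$ is binomial with mean at least $2b$, and $Z\le L\le b^4$.

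Suppose (2) holds. By Lemma 2, the successors of these visits are i.i.d. Each symbol appears at least $b_j/(4C)$ times, except with probability $e^{-b_j/(16C)}$. At most $2d_j$ of the first $b_j-2d_j$ visits are withheld, except with probability $e^{-d_j/3}$. In that case at least $b_j-4d_j$ visits are queued.

Call a run *bad* if some release has an input entry outside $[m,D]$, a uniform draw, or fewer than $b_j-4d_j$ queued visits. Summing over transitions and blocks,
$$\mathbb P_{\rm ideal}(\text{bad})=O\Big(GC\sum_{j\ge0}b_j^{-3}\Big)=O(GC/b^2).$$

**Cost of imputation.** Define an intermediate process that is ideal except that it imputes as in Step 4.

Let $\hat P$ be the add-one estimate from $v$ i.i.d. draws from a law $P$ on $k$ symbols. Since $\mathbb E[1/(1+\mathrm{Bin}(v,p))]\le1/((v+1)p)$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(P\,\|\,\hat P)\le\log\frac{v+k}{v+1}\le\frac{k}{v+1}.$$

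In the ideal process, the virtual successors at $c$ form an initial segment of an i.i.d. sequence. The imputed positions in that sequence are deterministic. Each such position in block $j+1$ is preceded by at least
$$\sum_{i=0}^j(b_i-4d_i)\ge\frac{(j+1)b_j}4$$
draws. By the chain rule, over any finite number of rounds,
$$\mathrm{KL}(\text{ideal}\,\|\,\text{intermediate})\le GC\sum_{j\ge0}\frac{4(4d_j+1)}{(j+1)b_j}=O\Big(GC\big(\sqrt b+CG^2\varepsilon^{-2}\big)\frac{\log^2b}{b}\Big).$$
By (1) and Pinsker's inequality, the two infinite processes are within total variation $\eta/3$.

The algorithm and the intermediate process can be coupled to agree unless the run is bad. In the intermediate process, a bad run has probability at most $O(GC/b^2)+\eta/3\le2\eta/3$. The algorithm's virtual transcript is therefore within $\eta$ of the ideal one. Lemma 2 completes the proof. ∎

### 6.4 Proof of Theorem 2

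Put $\xi=12G\ell^3/\varepsilon$ and $\zeta=1/(50GC)$, and take
$$L=\Big\lceil\max\big\{1600C\ell m,\ 15C\ell/\zeta^2,\ C(\xi+1)/\zeta\big\}\Big\rceil .$$
We have $4\xi+2\le m=O(G^2\ell^3/\varepsilon^2)$ and $C^2/\varepsilon\le C(\varepsilon^{-2}+C^2)$. Hence $L=O(G^2C(\varepsilon^{-2}+C^2)\ell^4)$. One can choose $N\ge n+L$ polynomial in $nGC/(\varepsilon\eta)$, which gives the stated overhead.

Write $\mu_c=Lq_\rho(c)$ and $\mu_s=Lq_\rho(s)$. Then $\mu_c\ge L/C$ and $\xi+1\le\zeta\mu_c$. The $\mu_c$ sum to $L$ on each level.

**Privacy.** Fix the messages. They determine all blocks and merges. The input of each release is the successor histogram of a fixed interval of patients, minus counts that have already been posted.

A visit belongs to at most $\ell$ such intervals. Replacing one record thus makes at most $2G\ell$ unit changes to release inputs, which costs $\varepsilon/2$ by Lemma 1. It also makes at most $2G\ell$ unit changes to the counts that receive Laplace noise, which costs another $\varepsilon/2$. No other factor of the message density depends on the records.

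**The good event.** Work in the ideal process. For $s\in\mathcal S_h$ with $1\le h\le H$, let $X_s(i)$ be the number of unread visits of level $h-1$ with successor $s$ after round $i\ge0$. Let $M_s(i)$ be its conditional mean given $\mathcal G_{h-1}$. Consider the following events.

- **(a)** Every Laplace noise has magnitude at most $\xi/\ell$, and no uniform draw occurs.
- **(b)** $|T_c-\mu_c|\le\zeta\mu_c$ for every cell.
- **(c)** Every release of $k\ge m$ visits withholds $(1\pm\frac1{2\ell})k/2$ of them.
- **(d)** Every release of $k$ visits at $c$ with $kP_c(y)\ge2m$ has at least $m$ copies of $y$ in its input.
- **(e)** $X_s(i)\le M_s(i)+\zeta\mu_s$ whenever $M_s(i)\le2\mu_s$.

These comprise at most $15NGC$ individual conditions, each failing with probability at most $2e^{-3\ell}$. For (a) this is immediate. For (b) and (c) it follows from the Chernoff and Hoeffding inequalities. For (d) and (e), Lemma 2 supplies conditional independence, and the failure probabilities are at most $e^{-m/8}$ and $e^{-\zeta^2\mu_s/5}$.

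Since $\ell\ge3$, we have $e^{-3\ell}\le\eta/(2000NGC)$. So (a)–(e) hold together with probability at least $1-\eta$. Assume from now on that they do.

**Few visits are held back.** All noisy counts have error at most $\xi$. Hence
$$\frac{\mu_c}{200\ell}\le B_c\le\frac{\mu_c}{50\ell},\qquad B_cP_c(y)\ge\frac{L}{200C\ell}\ge8m .$$
When the $k$-th block closes, $kB_c-\xi\le N_c\le kB_c+\xi+1$. Closed blocks therefore have between $B_c/2$ and $2B_c$ visits, and the open block has at most $2B_c$.

By (c) and induction on the height, every release after the run-in has between $B_c/4$ and $4B_c$ input visits. By (d), no input entry is clipped. The same is true of the run-in release.

At the end of a round there is at most one stored remainder per height. So at most
$$2B_c+4\ell B_c\le6\ell B_c\le0.12\mu_c \tag{3}$$
of the visits made after the run-in have not yet been queued. By (b) and (c), the run-in itself queues at least $0.4\mu_c$ visits.

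**No queue runs empty.** Suppose that no read from an empty queue has occurred through round $i$. Let $u_c=N_c-\tilde N_c$. We claim that at the end of every round up to $i$,
$$u_c\le5h\zeta\mu_c\qquad\text{for every cell }c\text{ of level }h. \tag{4}$$

At the root, $u_c=0$. Assume (4) at level $h-1$, and fix $s\in\mathcal S_h$. A cell $c$ has $T_c+u_c$ unread visits. By Lemma 2 and the identity $\sum_c\mu_cP_c(s)=\mu_s$,
$$M_s=\sum_{c\text{ of level }h-1}(T_c+u_c)P_c(s)\le\big(1+\zeta+5(h-1)\zeta\big)\mu_s\le2\mu_s .$$

The quantity $X_s$ equals the real arrivals at $s$ minus the virtual arrivals at $s$. That is, $X_s=\sum_a(T_{s,a}+u_{s,a})$. Conditions (b) and (e) now give
$$\sum_a u_{s,a}\le\big(5(h-1)+3\big)\zeta\mu_s .$$

Put $\hat u_c=\hat N_c-\tilde N_c$. Since $\mu_{s,a}=\mu_s\rho(a\mid s)$, the arm $a$ chosen at $s$ minimizes $\hat u_{s,a}/\mu_{s,a}$. Therefore
$$\frac{\hat u_{s,a}}{\mu_{s,a}}\le\frac{\sum_{a'}\hat u_{s,a'}}{\mu_s}\le\big(5(h-1)+4\big)\zeta .$$
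In the next round, only this arm's $u_{s,a}$ can increase. Its new value is at most $\hat u_{s,a}+\xi+1\le5h\zeta\mu_{s,a}$. All the $u_c$ start at zero, so (4) follows.

Each patient, real or virtual, visits exactly one cell per level. Hence the $u_c$ sum to zero on each level, and the upper bounds (4) imply the lower bound
$$u_c\ge-5H\zeta L\ge-0.1\mu_c .$$
With (3), the queue of $c$ holds at least $(0.4-0.1-0.12)\mu_c>0$ entries after round $i$. Round $i+1$ reads each queue at most once. By induction on $i$, no queue is ever found empty.

**Conclusion.** On the good event, the algorithm and the ideal process agree under the coupling of Section 6.2. Lemma 2 gives reproduction with error $\eta$.

On that event, every virtual transition is also a distinct real transition. Rewards are nonnegative, so the real total reward is at least the virtual one. Its expectation is therefore at least that of $\pi$ minus $\eta n$. The $L$ extra patients raise the benchmark by at most $L$. ∎

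### 6.5 Proof of Theorem 3

Use $\ell$, $m$ and $\xi$ as above, with $G=2$ and with $C$ equal to the number of transitions. If $N<m$, the empty virtual transcript suffices. Otherwise set
$$B=8m/\kappa,\qquad \Lambda=K\big(6\ell B+K(3\xi+2)+1\big).$$

Modify Algorithm 2 as follows. Omit the run-in and the root cell, and use $B_c=B$ and uniform $\rho$. Keep an additional noisy dyadic counter $\hat N_x$ of the real arrivals of each feature $x$. After each real patient and the resulting releases, admit virtual patients of feature $x$ until their number $\tilde N_x$ is at least $\lfloor\hat N_x-\Lambda\rfloor$. Take the features in a fixed order, and admit at most $N$ virtual patients in total.

The privacy proof is unchanged. The virtual features depend only on the real features and the noise of the new counters, which proves part 1. Include that noise in $\mathcal G_1$ from the start. The proof of Lemma 2 at level $1$ then shows that the ideal virtual transcript is an exact run of $\pi$ on the virtual features.

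Assume (a), (c) and (d), which hold together with probability at least $1-\eta$. As before, nothing is clipped, and at most $6\ell B$ visits per cell are held back.

At the end of each round, $\sum_a u_{x,a}\le\Lambda+\xi+1$. The allocation rule therefore keeps
$$u_{x,a}\le\Lambda/K+3\xi+2$$
for every arm. Whenever a virtual patient of feature $x$ is about to be admitted, $\sum_a u_{x,a}\ge\Lambda-\xi$. At that moment every arm satisfies
$$u_{x,a}\ge\Lambda/K-K(3\xi+2)>6\ell B,$$
so its queue is nonempty.

The algorithm thus agrees with the ideal process, which proves part 2. Since no queue runs empty, $u_{x,a}\ge0$ throughout. The bound $\Lambda+\xi+1$ on their sum proves part 3. ∎

### 6.6 Proof of Theorem 4

Put $k=(80\varepsilon)^{-2}$, $\theta=10/\sqrt k\le1/2$, $n_0=\lceil kC^*\rceil\le n$ and $N=n_0+L$. We consider the messages posted through real patient $N$.

**An alternative for each cell.** Fix a cell $c$ and its least likely successor $y$, so that $P_c(y)\le1/2$. Define $\nu'$ by multiplying $P_c(y)$ by $1+\theta$ and scaling the other probabilities at $c$ proportionally. The probability of each record is multiplied by at least $1-\theta$. Hence $\nu'\in\mathcal E(\rho^*,2C^*)$.

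Among $n_0$ patients treated with $\rho^*$, the count of $(c,y)$ is binomial. Its mean is some $\mu\ge k$ under $\nu$, and $(1+\theta)\mu$ under $\nu'$. By Chebyshev's inequality, the midpoint test has each error probability at most $8/(\theta^2k)=0.08$. Applying this test to the virtual transcript shows that the two message laws satisfy
$$\mathrm{TV}\ge0.84-0.2>1/2. \tag{5}$$

**A hybrid argument.** Let $p(o\|z)$ be the density of the messages $o$ for a fixed record sequence $z$, with respect to a common dominating measure. Let $\sigma_t(o)$ be the policy of real patient $t$. Let $Q_t$ be the message density when patients $1,\dots,t$ follow $\nu$ and the rest follow $\nu'$:
$$Q_t(o)=\sum_z p(o\|z)\prod_{i\le t}\nu\big(z_i\mid\sigma_i(o)\big)\prod_{i>t}\nu'\big(z_i\mid\sigma_i(o)\big).$$

Under a policy $\sigma$, the two record laws are at total variation distance $\theta q_\sigma(c,y)$, where $q$ is computed under $\nu$. As $z_t$ varies, privacy keeps the values of $p(o\|z)$ within a factor $e^\varepsilon$ of one another. Therefore
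$$|Q_t(o)-Q_{t-1}(o)|\le(e^\varepsilon-1)\,\theta\,q_{\sigma_t(o)}(c,y)\,Q_t(o).$$
Under $Q_t$, the policy $\sigma_t$ has the same law as under $\nu$. Integrating, summing over $t$, and using $e^\varepsilon-1\le2\varepsilon$ together with (5), we obtain
$$\sum_{t=1}^N\mathbb E_\nu\,q_{\sigma_t}(c,y)\ge\frac1{2\varepsilon\theta}=4k. \tag{6}$$

**Combining the cells.** The cell $c$ was arbitrary and $y$ was its least likely successor. So (6) holds for every transition.

Let $\bar q=N^{-1}\sum_t\mathbb E_\nu q_{\sigma_t}$. By induction on the level, the Markov policy $\bar\rho(a\mid s)=\bar q(s,a)/\bar q(s)$ has visit probabilities $\bar q$. By the definition of $C^*$, some transition then has $\bar q(c,y)\le1/C^*$.

Thus (6) gives $N\ge4kC^*$. Since $n_0\le2kC^*$,
$$L\ge2kC^*=\frac{C^*}{3200\,\varepsilon^2}.\qquad∎$$
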